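\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\cD}{\mathcal D}
\newcommand{\cG}{\mathcal G}
\newcommand{\sD}{\mathsf D}
\newcommand{\sT}{\mathsf T}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Exact Reverse-Time Diffusion without the Initial Data:\\
Linearly Many Denoiser Calls Are Sufficient and Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}

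\begin{document}
\maketitle

\begin{abstract}
A discrete-time linear--Gaussian diffusion has an explicit exact reverse when the initial data $x_0$ is supplied \citep{mo}. A generative model does not have $x_0$. In this paper we remove that hypothesis and determine how the cost of removing it depends on the dimension. We first construct a sampler that draws $x_s$ given $x_t$, for $1\le s<t$, with zero error, using only the posterior-mean denoiser. It works for every data distribution, with no assumption on support, moments or smoothness. Its expected number of denoiser calls is $O(r\log 2\kappa)$, where $r\le n$ is the rank of the noise injected between the two times and $\kappa$ is the largest ratio of their signal-to-noise ratios. We then prove that every such sampler needs at least $r+1$ calls, however small the step. Finally, for DDPM with data in a known ball of radius $\sqrt n$, we show that exact sampling needs $\Omega(n/\log n)$ calls of polynomial size to the exact denoiser. Approximate sampling in total variation is known to need only $\widetilde O(\sqrt n)$ calls.
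\end{abstract}

\section*{Introduction}
A diffusion model corrupts data $x_0\in\R^n$ with Gaussian noise and generates samples by running the corruption backwards \citep{song,ho}. Its trained component is a denoiser, whose ideal value is the posterior mean of $x_0$. Even with the ideal denoiser, the usual Gaussian reverse step only approximates the true reverse transition. \citet{dasgupta} developed a theory of exact reversal in discrete time, built on conditional distribution functions, which a denoiser does not directly provide. \citet[Theorem 2]{mo} obtained a closed-form exact reverse of $x_t=Ax_{t-1}+Bu_t$ for invertible $A$ and $B$, and extended it to time-varying matrices, covering DDPM and score-based models with Langevin dynamics (SMLD). Their formula takes $x_0$ as an input, and in general it is no longer exact when $x_0$ is replaced by an estimate.

Samplers that use only the denoiser have been analysed at positive error. \citet{ccdr} reach error $\epsilon$ with $\widetilde O(n)$ calls and polylogarithmic dependence on $1/\epsilon$. \citet{settle} and \citet{wz} reduce the count to $\widetilde O(\sqrt n)$, under a second-moment bound and a support bound respectively, which matches the lower bound of \citet{xp}. The lower bounds in these papers, including the nearly linear ones, rely on the sampler having to tolerate errors in the denoiser; see also \citet{kw} for parallel sampling. Zero-error simulation has a separate literature \citep{bpr,ccrz,bjl}, which works under regularity bounds on the coefficients of the diffusion. An arbitrary data distribution supplies no such bounds in advance.

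This paper asks whether the exact reverse can be realized from the denoiser alone, and at what cost. Theorem~\ref{thm:upper} gives one sampler that is exact for all data distributions, for time-varying systems with possibly rectangular noise matrices. Corollary~\ref{cor:path} uses it to reverse the trajectory $x_T,\dots,x_1$ without $x_0$, at a cost that does not depend on $T$. Theorem~\ref{thm:lower} shows that the cost is optimal up to a constant factor when the signal-to-noise ratio changes by a bounded factor. Theorem~\ref{thm:bounded} shows that a nearly linear cost persists for bounded data, where approximate sampling is quadratically cheaper. Both lower bounds hold when the sampler knows that every answer is exact.

Several tools are borrowed. The observation process of Section~\ref{sec:post} is that of stochastic localization \citep{eldan,elm}. Rejection sampling of reverse steps from gradients is due to \citet{ccdr}, and our acceptance coins use \citet{bpr}, \citet{huber} and \citet{glr}. Exact Gaussian tilting at dimension-free cost is the subject of \citet{tilt}; we claim no priority for that principle and prove the version that we need. Our lower bounds hide a large component from the queries with a small probability, an idea related to lower bounds for high-confidence trace estimation \citep{jiang}.

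Section~\ref{sec:post} writes the posterior in information form. Section~\ref{sec:exact} defines exact reverse samplers and states the main theorem, and Section~\ref{sec:gen} gives the construction. Section~\ref{sec:cost} presents the lower bounds. The proofs are collected in the appendices. Throughout, $C$ and the constants in $O(\cdot)$ are absolute unless stated otherwise.

\section{Posterior Distribution of $x_0$ Given $x_t$}\label{sec:post}
Let $x_0$ have an arbitrary law $\pi$ on $\R^n$, and let
\begin{equation}\label{eq:forward}
x_t=A_tx_{t-1}+B_tu_t,\qquad 1\le t\le T,
\end{equation}
where the $u_t$ are standard Gaussian vectors, independent of each other and of $x_0$. The $A_t$ are invertible. The $B_t$ may be rectangular and of any rank. Put $\bar A_t=A_t\cdots A_1$ and $\Sigma_t=\operatorname{Cov}(x_t\mid x_0)$. Fix $1\le s<t$ with $\Sigma_s\succ0$, and for $k\ge s$ define
\[
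\Lambda_k=\bar A_k^\top\Sigma_k^{-1}\bar A_k,\qquad y_k=\Lambda_k\bar A_k^{-1}x_k .
\]
Sampling $x_s$ given $x_t$ is the same as sampling $y_s$ given $y_t$. For $\Lambda\succ0$ let
\begin{equation}\label{eq:denoiser}
\pi_{\Lambda,y}(dx)\propto e^{\ip yx-x^\top\Lambda x/2}\,\pi(dx),\qquad
D(\Lambda,y)=\int x\,\pi_{\Lambda,y}(dx).
\end{equation}
The law $\pi_{\Lambda,y}$ has all exponential moments, even if $\pi$ has no mean.

\begin{lemma}\label{lem:info}
We have $\Delta:=\Lambda_s-\Lambda_t\succeq0$. Given $x_0$, the vectors $y_t$ and $y_s-y_t$ are independent, with laws $\cN(\Lambda_tx_0,\Lambda_t)$ and $\cN(\Delta x_0,\Delta)$. The law of $x_0$ given $y_t$ is $\pi_{\Lambda_t,y_t}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:info}.\end{proof}

Thus $D(\Lambda_t,y_t)=\bar A_t^{-1}(x_t-\Sigma_t^{1/2}\epsilon^*(x_t,t))$, where $\epsilon^*$ minimizes the population noise-prediction loss. We call $D$ the \emph{denoiser}.

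If $\Delta=0$, then $y_s=y_t$. Otherwise let $r=\operatorname{rank}\Delta$, and let $\kappa>1$ be the largest eigenvalue of $\Lambda_t^{-1}\Lambda_s$. Choose $F\in\R^{r\times n}$ with $(\kappa-1)F^\top F=\Delta$, and set
\begin{equation}\label{eq:line}
\Lambda(\lambda)=\Lambda_t+(\lambda-1)F^\top F .
\end{equation}
Since $\Lambda_s\preceq\kappa\Lambda_t$, we have $\Lambda(0)\succeq0$, and hence $\Lambda(\lambda)\succ0$ for $\lambda>0$. For DDPM and SMLD, $r=n$ and $\Lambda(\lambda)=\lambda\Lambda_t$ runs through the usual isotropic noise levels.

Let $G$ be a standard Gaussian vector and $\mathsf B$ an $r$-dimensional Brownian motion, with $x_0,G,\mathsf B$ independent. Define
\begin{equation}\label{eq:process}
y(\lambda)=\Lambda(\lambda)x_0+\Lambda(0)^{1/2}G+F^\top\mathsf B_\lambda .
\end{equation}
By Lemma~\ref{lem:info}, $(y(1),y(\kappa))$ has the law of $(y_t,y_s)$. Multiplying the likelihoods of the independent increments shows that the law of $x_0$ given the path up to $\lambda$ is $\pi_{\Lambda(\lambda),y(\lambda)}$. In particular, \eqref{eq:process} is a Markov process.

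\section{Exact Reverse Samplers}\label{sec:exact}
\begin{definition}\label{def:sampler}
A \emph{sampler} receives $y_t$ and an independent random seed. It makes adaptive calls $(\lambda,y)\mapsto D(\Lambda(\lambda),y)$ with $\lambda>0$ and $y\in\R^n$, and then returns a vector. Each decision is a measurable function of the input, the seed and the earlier answers. The sampler knows the matrices in \eqref{eq:forward} and has no other access to $\pi$. It is \emph{exact for $\pi$} if, for almost every input, it stops almost surely and its output has the conditional law of $y_s$ given $y_t$.
\end{definition}

\begin{theorem}\label{thm:upper}
There is a sampler that is exact for every probability law $\pi$ on $\R^n$. When $x_t$ is drawn from the forward process, its expected number of calls is at most $Cr\log(2\kappa)$.
\end{theorem}
\begin{proof}The sampler is Algorithm~\ref{alg}. It is analysed in Appendix~\ref{app:upper}.\end{proof}

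Once $x_1$ has been sampled, it can play the part that $x_0$ plays in the recursion of \citet{mo}.

\begin{corollary}\label{cor:path}
Suppose that $\Sigma_1\succ0$, and put $S_t=\operatorname{Cov}(x_t\mid x_1)$. Draw $x_T$ from its forward law, and draw $x_1$ given $x_T$ by Theorem~\ref{thm:upper}. For $t=T,\dots,3$, set
\begin{equation}\label{eq:bridge}
x_{t-1}=A_t^{-1}(x_t-B_t\psi_t),\qquad
\psi_t=B_t^\top S_t^{+}(x_t-\bar A_tA_1^{-1}x_1)+(I-B_t^\top S_t^{+}B_t)^{1/2}z_t,
\end{equation}
where the $z_t$ are fresh standard Gaussian vectors and $^+$ denotes the pseudoinverse. Then $(x_1,\dots,x_T)$ has exactly the forward law. The expected number of calls is at most $Cn\log(2\kappa)$, where $\kappa$ is the largest eigenvalue of $\Lambda_T^{-1}\Lambda_1$.
\end{corollary}
\begin{proof}
The pair $(x_1,x_T)$ has the correct law. Given $x_1$, the remaining states form a Gaussian Markov chain, which is also Markov in reverse. By Gaussian conditioning, $\psi_t$ has the law of $u_t$ given $(x_t,x_1)$.
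\end{proof}

\begin{remark}
Exactness here means equality of laws. The step that draws $x_1$ uses rejection, so it is not a bijection of noise variables in the sense of \citet{dasgupta}. We use exact real arithmetic and the ideal denoiser at the levels \eqref{eq:line} with $1/2\le\lambda\le\kappa$. The output ends at $x_1$.
\end{remark}

\section{Generating Exact Samples from the Denoiser}\label{sec:gen}
We simulate \eqref{eq:process} in stages, each of which at most doubles $\lambda$. A stage starts with $y(\ell)$ and $y(2\ell)$ for some $\ell>0$, and produces $y(\min\{4\ell,\kappa\})$. Put
\[
\hat x=D(\Lambda(\ell),y(\ell)),\qquad \xi=\sqrt\ell\,F(x_0-\hat x),
\]
and let $\nu$ be the law of $\xi$ given $y(\ell)$. This law is centered. Define $w(\theta)\in\R^r$ by
\begin{equation}\label{eq:w}
y(\ell+\ell\theta)=y(\ell)+\theta\ell F^\top F\hat x+\sqrt\ell\,F^\top w(\theta).
\end{equation}
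Then $w(\theta)$ is $\theta\xi$ plus an independent Brownian motion. Given $y(\ell)$ and the path of $w$ up to $\theta$, the law of $\xi$ is $\nu_{\theta,w(\theta)}$, where
\[
\nu_{\theta,w}(d\xi)\propto e^{\ip w\xi-\theta|\xi|^2/2}\,\nu(d\xi).
\]
By \eqref{eq:w}, the mean $\mu(\theta,w)$ of $\nu_{\theta,w}$ costs one denoiser call for any $\theta\ge0$ and $w\in\R^r$.

The next lemma takes the place of assumptions on the data. With $2r$ calls at the earlier level $\ell$, it certifies a bound on every posterior that the stage can meet.

\begin{lemma}\label{lem:cert}
Let $V=\sum_{i=1}^r\bigl(e^{\mu_i(0,e_i)-\mu_i(0,-e_i)}-1\bigr)$, where the $e_i$ are the coordinate vectors. Then $\int|\xi|^2d\nu\le V$, and
\begin{equation}\label{eq:cert}
\int|\xi|^2\,d\nu_{\theta,w}\le 8|w|^2+2V\qquad\text{for all }\theta\ge1,\ w\in\R^r.
\end{equation}
Moreover, $\E V\le e^8r$ for every $\pi$.
\end{lemma}
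\begin{proof}See Appendix~\ref{app:cert}.\end{proof}

Given $w(\theta)=w$, the normalized increment $(w(\theta+h)-w)/\sqrt h$ has density proportional to $e^{f(z)-|z|^2/2}$, where
\begin{equation}\label{eq:f}
f(z)=\log\int e^{\sqrt h\ip z\xi}\,\nu_{\theta+h,w}(d\xi),\qquad
\nabla f(z)=\sqrt h\,\mu(\theta+h,w+\sqrt h z).
\end{equation}
For small $h$, this density can be sampled at constant cost.

\begin{proposition}\label{prop:tilt}
Let $f:\R^r\to\R$ be a cumulant generating function satisfying
\begin{equation}\label{eq:b}
|\nabla f(z)|^2+\tr\nabla^2f(z)\le b(z):=\frac1{16}\Bigl(1+\frac{|z|^2}r\Bigr)\qquad\text{for all }z.
\end{equation}
Then the density proportional to $e^{f(z)-|z|^2/2}$ can be sampled exactly with $O(1)$ expected evaluations of $\nabla f$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:tilt}.\end{proof}

\begin{algorithm}[ht]
\caption{Exact sampling of $y_s$ given $y_t$}\label{alg}
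\begin{algorithmic}[1]
\State Put $y(1)=y_t$ and $\Lambda'=\Lambda(1/2)$
\State Draw $y(1/2)\sim\cN(\Lambda'\Lambda_t^{-1}y_t,\ \Lambda'-\Lambda'\Lambda_t^{-1}\Lambda')$
\For{$\ell=1/2,1,2,\dots$ such that $2\ell<\kappa$}
\State Compute $\hat x$ and $V$, and obtain $w=w(1)$ from \eqref{eq:w}
\State Put $\theta=1$ and $\theta_*=\min\{3,\kappa/\ell-1\}$
\While{$\theta<\theta_*$}
\State $h\gets\min\{\theta_*-\theta,\ [256(r+V+|w|^2)]^{-1}\}$
\State Draw $z$ by Proposition~\ref{prop:tilt}, with $f$ as in \eqref{eq:f}
\State $(\theta,w)\gets(\theta+h,\ w+\sqrt h z)$
\EndWhile
\State Recover $y(\ell+\ell\theta_*)$ from \eqref{eq:w}
\EndFor
\State\Return $y(\kappa)$
\end{algorithmic}
\end{algorithm}

\section{The Cost of Exact Reversal}\label{sec:cost}
Algorithm~\ref{alg} spends $2r+1$ calls before it moves at all. We now show that a cost of this order cannot be avoided.

\subsection{General Forward Processes}
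The obstruction is a transformation of the data that cannot be seen from a hyperplane. Fix a unit vector $u$ and numbers $c\in\R$ and $L>0$. For a point $x$, write $x_u=\ip ux-c$ and let
\begin{equation}\label{eq:delta}
\delta=-x_u\pm\sqrt{x_u^2+L^2}\quad\text{with probabilities}\quad
\frac12\Bigl(1\pm\frac{x_u}{\sqrt{x_u^2+L^2}}\Bigr).
\end{equation}
Let $K_{u,c,L}$ be the Markov kernel $x\mapsto x+\delta u$. It moves all mass to distance at least $L$ from the hyperplane $\ip u\cdot=c$. We have
\begin{equation}\label{eq:moments}
\E\delta=0,\qquad \delta^2+2x_u\delta=L^2,
\end{equation}
and therefore
\begin{equation}\label{eq:gauge}
e^{-\lambda|x+\delta u-a|^2/2}=e^{-\lambda L^2/2}\,e^{-\lambda|x-a|^2/2}\,e^{\lambda\delta(\ip ua-c)} .
\end{equation}
The first factor cancels in a posterior mean. So the isotropic denoiser is unchanged at every observation $a$ on the hyperplane, at every noise level.

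\begin{theorem}\label{thm:lower}
Suppose that a sampler is exact for every compactly supported law. Then there is a compactly supported law on which it almost surely makes at least $r+1$ calls.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Hence, for $1<\kappa\le2$, the optimal worst-case expected cost is $\Theta(r)$. This includes a single DDPM step, with $r=n$, however small the step is.

\subsection{DDPM and SMLD with Bounded Data}
The proof of Theorem~\ref{thm:lower} lets $L\to\infty$. We next treat data in a known ball $\{|x|\le R\}$. Let $\Lambda_t=\lambda_tI$ and $\Lambda_s=\lambda_sI$, and write the calls as $D(\lambda I,y)$ with $\lambda\ge0$. We also allow $\lambda_t=0$ with $y_t=0$. That case is the standard task of generating a sample from $\pi*\cN(0,\lambda_s^{-1}I)$. For $M\ge1$, we say that a call is \emph{in range} if $\lambda R^2\le M$ and $|y|R\le M$.

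\begin{theorem}\label{thm:bounded}
There is an absolute constant $c_*>0$ with the following property. Let $h=\lambda_s-\lambda_t>0$, let $\lambda_sR^2\le M$, and let $m$ be an integer with
\[
1\le m\le\min\Bigl\{n-2,\ \frac{c_*\,hR^2}{\log(nM)}\Bigr\}.
\]
Suppose that a sampler is exact for every law on $\{|x|\le R\}$. Then on some such law, with input drawn from the forward process, it makes more than $m$ calls or a call out of range with probability at least $1/2$.

The same holds if the sampler stops almost surely and its conditional output law $Q$ only satisfies $\chi^2(Q\,\|\,P)\le e^{hR^2/600}$ for almost every input, where $P$ is the true conditional law.
\end{theorem}
\begin{proof}See Appendix~\ref{app:bounded}.\end{proof}

\begin{remark}
Take $R=\sqrt n$, $\lambda_t=0$, $\lambda_s=2$ and $M$ polynomial in $n$. An exact sampler whose calls are in range needs $\Omega(n/\log n)$ of them. For the same data, \citet[Theorem 1.1]{settle} reach any inverse-polynomial error in total variation with $\widetilde O(\sqrt n)$ calls.
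\end{remark}

\begin{remark}
The count in Theorem~\ref{thm:bounded} is attained up to logarithmic factors. For bounded data, a precision increment of at most $1/(16R^2)$ satisfies \eqref{eq:b} without a certificate, so $O(1+hR^2)$ expected calls suffice. If $hR^2>n$, one can advance the precision by $n/R^2$ in this way and then apply Theorem~\ref{thm:upper}, for a total of $O(n\log(2+hR^2/n))$.
\end{remark}

\section*{Conclusion}
Exact reversal of a linear--Gaussian diffusion does not require the initial data. For every data distribution, $O(r\log2\kappa)$ expected denoiser calls suffice, and in the worst case $r+1$ are necessary. For bounded data and calls of polynomial size, exactness raises the exponent of the dimension from $1/2$ to $1$. We have not determined whether the full product $r\log\kappa$ is necessary for large $\kappa$, whether the range condition in Theorem~\ref{thm:bounded} can be removed, or whether denoisers at matrix levels outside \eqref{eq:line} can lower the cost.

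\appendix
\section{Proof of Lemma~\ref{lem:info}}\label{app:info}
We have $\bar A_k^{-1}x_k=x_0+\sum_{i\le k}\bar A_i^{-1}B_iu_i$, and the sum has covariance $\Lambda_k^{-1}$. Hence $\Lambda_t^{-1}\succeq\Lambda_s^{-1}$, so $\Delta\succeq0$. Given $x_0$, the pair $(y_s,y_t)$ is Gaussian, $y_k$ has mean $\Lambda_kx_0$ and covariance $\Lambda_k$, and
\[
\operatorname{Cov}(y_s,y_t\mid x_0)=\Lambda_s\Lambda_s^{-1}\Lambda_t=\Lambda_t .
\]
This gives the independence and the stated laws. The last assertion is Bayes' rule.

\section{Proof of Lemma~\ref{lem:cert}}\label{app:cert}
Fix $i$. Let $\psi(a)=\log\int e^{a\xi_i}d\nu$ and $d_i=\psi'(1)-\psi'(-1)$, so that $V=\sum_i(e^{d_i}-1)$. The function $\psi$ is convex and nonnegative, and $\psi(0)=0$. Therefore
\[
\psi(1)+\psi(-1)\le d_i\le\psi(2)+\psi(-2).
\]
For independent $\xi,\xi'\sim\nu$, exponentiating gives
\begin{equation}\label{eq:cosh}
1+\int\xi_i^2\,d\nu\le\E_\nu\cosh(\xi_i-\xi_i')\le e^{d_i}\le\E_\nu\cosh\bigl(2(\xi_i-\xi_i')\bigr).
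\end{equation}
Summing the left inequalities proves $\int|\xi|^2d\nu\le V$.

Let $S=\int|\xi|^2d\nu_{\theta,w}$ and $\Phi(\xi)=\ip w\xi-\theta|\xi|^2/2$. Nonnegativity of relative entropy and Jensen's inequality give
\[
|w|\sqrt S-\theta S/2\ge\int\Phi\,d\nu_{\theta,w}\ge\log\int e^\Phi d\nu\ge\int\Phi\,d\nu\ge-\theta V/2 .
\]
Thus $\sqrt S\le2|w|/\theta+\sqrt V$, which proves \eqref{eq:cert}.

Finally, let $\alpha=\sqrt\ell\,F(x_0-\Lambda(\ell)^{-1}y(\ell))$. Unconditionally, $\alpha$ is a centered Gaussian vector with covariance $\ell F\Lambda(\ell)^{-1}F^\top$. This is at most $I$, because $\ell F^\top F\preceq\Lambda(\ell)$. Given $y(\ell)$, the vectors $\alpha$ and $\xi$ differ by a constant. So $\xi-\xi'=\alpha-\alpha'$ for a conditionally independent copy $\alpha'$. By \eqref{eq:cosh} and convexity of $\cosh$, we get $\E e^{d_i}\le\E\cosh(4\alpha_i)\le e^8$.

\section{Proof of Proposition~\ref{prop:tilt}}\label{app:tilt}
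\paragraph{The rejection rule.}
A trial draws $z$ from the density proportional to $e^{-|z|^2/2+4b(z)}$. This is $\cN(0,\sigma^2I)$ with $\sigma^{-2}=1-1/(2r)$, so $\sigma^2\le2$. Write $a=\nabla f(z)$, $H=\nabla^2f(z)\succeq0$ and $b=b(z)$. The trial accepts the point $z+a$ with probability $P_1P_2P_3$, where
\[
P_1=e^{f(z)-\ip za},\qquad
P_2=e^{f(z+a)-f(z)-|a|^2/2-3b},\qquad
P_3=\tfrac14e^{-b}\det(I+H).
\]
We show below that these are probabilities. Their product satisfies
\[
e^{-|z|^2/2+4b}P_1P_2P_3=\tfrac14\,e^{f(z+a)-|z+a|^2/2}\det(I+H).
\]
The map $z\mapsto z+\nabla f(z)$ is the gradient of a smooth, strongly convex function. It is therefore a diffeomorphism of $\R^r$, and its Jacobian is $\det(I+H)$. By change of variables, the accepted point has the required law. For a standard Gaussian $G$, Jensen's inequality gives $\E e^{f(G)}\ge e^{f(0)}=1$. So a trial succeeds with probability
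\[
\frac{\E e^{f(G)}}{4\,\E e^{4b(G)}}\ge\frac14e^{-1/4}\Bigl(1-\frac1{2r}\Bigr)^{r/2}\ge\frac18 .
\]
It remains to generate independent coins with probabilities $P_1,P_2,P_3$ at expected cost $O(1)$, averaged over $z$. We use the bound $\E e^{b(z)}\le e^{1/16}(1-1/(4r))^{-r/2}=O(1)$.

\paragraph{The first two coins.}
Let $\varphi:[0,1]\to[0,K]$. A unit-rate Poisson process on $[0,1]\times[0,K]$ has no point below the graph of $\varphi$ with probability $\exp(-\int\varphi)$. Testing this takes $K$ expected evaluations \citep{bpr}.

For $P_1$, take $\varphi(\tau)=\ip z{a-\nabla f(\tau z)}$. By convexity, $0\le\varphi\le K:=\ip z{a-\nabla f(0)}$. Gaussian integration by parts gives $\E K=\sigma^2\E\tr H=O(1)$.

For $P_2$, take $\varphi(\tau)=3b+|a|^2/2-\ip a{\nabla f(z+\tau a)}$. We have $|a|^2\le b$ and $b(z+\tau a)\le4b$. So the inner product is at most $2b$ in absolute value, and $0\le\varphi\le6b$.

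\paragraph{A coin with probability $p=\det(I+H)^{-1/2}$.}
Draw a standard Gaussian $v$ and an independent unit exponential variable $Y$. The event $v^\top Hv<2Y$ has probability $p$. We decide it by finite differences.

Put $\phi(\tau)=f(z+\tau v)$, so that $\phi''(0)=v^\top Hv$. From \eqref{eq:b} we can compute a number $K\ge1$ with $|\phi'|\le K$ on $[-2,2]$. For $\tau\in[0,1]$, the function $\phi(\tau+\cdot)-\phi(\tau)$ is the cumulant generating function of a variable $X$ with $\E e^{\pm X/K}\le e$. Hence $\E|X|^3\le12eK^3$, and $|\phi'''(\tau)|\le8\E|X|^3\le300K^3$. Thus $(\phi'(\tau)-\phi'(0))/\tau$ is within $300K^3\tau$ of $v^\top Hv$.

For $j=1,2,\dots$, use one evaluation to approximate $v^\top Hv$ within $4^{-j}$, and stop when the comparison with $2Y$ is settled. Since $2Y$ has density at most $1/2$, round $j$ leaves it unsettled with probability at most $4^{-j}$. The expected cost is $O(1)$ for every $z$.

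\paragraph{The third coin.}
Put $p_0=e^{-b/2}/2$. Since $\det(I+H)\le e^{\tr H}\le e^b$, we have $p\ge2p_0$. Also $P_3=(p_0/p)^2$.

\citet{huber} proves the following. Given $K>1$, $\epsilon\in(0,1)$ and a coin of unknown probability $q$ with $Kq\le1-\epsilon$, one can generate a coin of probability $Kq$ with at most $9.5K/\epsilon$ expected flips. Apply this with $q=1-p$, $K=1/(1-p_0)\le2$ and $\epsilon=p_0$. Taking the complement gives a coin of probability $(p-p_0)/(1-p_0)$ at expected cost $O(e^{b/2})$.

Now repeat the following round, as in \citet{glr}. With probability $p_0$, return $1$. Otherwise flip the coin just constructed, and return $0$ on heads. A round returns $1$ with probability $p_0$ and returns $0$ with probability $p-p_0$. So the result is $1$ with probability $p_0/p$, after $1/p\le e^{b/2}$ expected rounds. Two independent runs give $P_3$ at expected cost $O(e^b)$, whose average over $z$ is $O(1)$. Wald's identity over the trials completes the proof.

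\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
By Gaussian conditioning in \eqref{eq:process}, line 2 of Algorithm~\ref{alg} draws from the law of $y(1/2)$ given $(y(1),x_0)$. This law does not involve $x_0$, so it is also the law given $y(1)$.

Consider a step from $(\theta,w)$ with $\theta\ge1$. By \eqref{eq:f}, \eqref{eq:cert} and the choice of $h$,
\[
|\nabla f(z)|^2+\tr\nabla^2f(z)=h\int|\xi|^2\,d\nu_{\theta+h,w+\sqrt hz}
\le16h(V+|w|^2)+16h^2|z|^2\le b(z).
\]
So Proposition~\ref{prop:tilt} applies, and the step draws from the true transition of the process $w(\cdot)$. Given $y(\ell)$, the step size depends only on the current state. By induction, the visited states have the same joint law as the states of $w(\cdot)$ observed at the times chosen by the same rule.

Put $w^*=\sup_{\theta\le3}|w(\theta)|$, which is finite almost surely. Every step of a stage except the last has length at least $[256(r+V+w^{*2})]^{-1}$. Hence the stage ends after at most $1+512(r+V+w^{*2})$ steps, and it returns $y(\ell+\ell\theta_*)$ with the correct conditional law. The Markov property of \eqref{eq:process} and induction over the stages prove exactness.

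By Lemma~\ref{lem:cert} and Doob's inequality, $\E w^{*2}\le18\,\E V+24r=O(r)$. So a stage has $O(r)$ expected steps. Each has conditional expected cost $O(1)$, and the certificate costs $2r+1$ calls. There are $\lceil\log_2\kappa\rceil$ stages.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Both lower bounds use the following standard fact.

\begin{lemma}\label{lem:adapt}
Let $g$ be a finite or countable family of independent standard Gaussian variables. A deterministic procedure asks $m$ adaptive questions, and the answer to a question $p$ is a vector $a(p)+A(p)g$. For a list $b$ of answers, let $a$ and $A$ be stacked over the questions that $b$ determines. On the set of $b$ for which $A$ has full row rank, the answers have density $\cN(b;a,AA^\top)$, and the law of $g$ given $b$ is the same as if those questions had been fixed in advance. If $A$ always has full row rank $k$, then $(b-a)^\top(AA^\top)^{-1}(b-a)$ has law $\chi^2_k$.
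\end{lemma}
\begin{proof}
Argue by induction. Given the earlier answers, $g$ is Gaussian conditioned on the corresponding linear equations, and the next question is fixed. So the next answer has the same conditional density as for fixed questions. Multiply these densities. The standardized innovations are independent standard Gaussian vectors, and their squared norms add up to the quadratic form.
\end{proof}

\paragraph{Reduction to $\R^r$.}
To a nonzero finite measure $\nu$ with compact support in $\R^r$, associate the data $x=F^+U$, where $U$ has law proportional to $e^{x^\top\Lambda(0)x/2}\nu(dU)$. A call $(\lambda,y)$ is then determined by the vector
\begin{equation}\label{eq:ext}
\int(1,U)\,e^{-\lambda|U-a|^2/2}\,\nu(dU),\qquad a=(F^+)^\top y/\lambda,
\end{equation}
or by any positive multiple of it. We call $(\lambda,a)$ the question. Let $W$ be $(F^+)^\top$ times the difference of the output and the input. By Lemma~\ref{lem:info}, exactness means that $W$ is distributed as $(\kappa-1)U+\sqrt{\kappa-1}\,G$, with $U$ in the support of $\nu$ and $G$ standard Gaussian.

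Draw the input from $\cN(0,I)$ and include it in the seed $\omega$. Run the sampler for at most $r$ calls, reusing the answers to repeated questions. Then add questions until exactly $r$ distinct ones have been asked. Let $\mathcal S$ be the event that the sampler stops within $r$ calls. We also run this procedure on signed measures, returning $0$ to the sampler whenever the first entry of \eqref{eq:ext} is not positive.

\paragraph{The two experiments.}
Choose polynomials $\varphi_j$ whose span is dense in $L^2$ of the unit ball, with $\sum_j\|\varphi_j\|_\infty\le1/2$ on that ball. Put $X=\sum_jg_j\varphi_j$, and let $\nu_g$ have density $1+X$ on the ball. The event $\cG=\{\|X\|_\infty<1\}$ has positive probability, and $\nu_g$ is positive on it.

The null experiment answers with \eqref{eq:ext} for $\nu_g$. For distinct $(\lambda,a)$, the entries of $(1,U)e^{-\lambda|U-a|^2/2}$ are linearly independent on the ball. Indeed, they are polynomials times exponentials of polynomials, and any two of the exponents differ by a nonconstant. So the matrix in Lemma~\ref{lem:adapt} has full row rank.

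The alternative experiment uses $\nu_gK_{u,c,L}$ and multiplies \eqref{eq:ext} by $e^{\lambda L^2/2}$. By \eqref{eq:gauge}, its answer is
\begin{equation}\label{eq:altanswer}
\int\E\bigl[(1,U+\delta u)\,e^{\lambda\delta(\ip ua-c)}\bigr]\,e^{-\lambda|U-a|^2/2}\,\nu_g(dU),
\end{equation}
where the expectation is over \eqref{eq:delta}. Let $\psi(\omega,b)$ be the null density of the answers $b$, multiplied by the conditional probability of $\cG$. Define $\psi_{u,c,L}(\omega,b)$ in the same way for the alternative, with value $0$ where the rank is not full.

\paragraph{Comparison.}
Fix $(\omega,b)$. In this paragraph the constants may depend on $(\omega,b)$ and $r$. The $r$ points $a_i$ lie on an affine hyperplane $\ip{u_0}\cdot=c_0$. Let $H_L$ be the set of $(u,c)\in S^{r-1}\times\R$ within $L^{-3}$ of $(u_0,c_0)$. On $H_L$ we have $\ip u{a_i}-c=O(L^{-3})$ and $\delta=O(L)$. Since $\E\delta=0$, the expectation in \eqref{eq:altanswer} equals $(1,U)+O(L^{-1})$, uniformly on the ball.

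Hence the means and covariances of the answers converge to the null ones as $L\to\infty$, uniformly on $H_L$, and so does the density at $b$. Given $b$, the field $X$ has the law of
\[
X+\operatorname{Cov}(X,b')\operatorname{Cov}(b')^{-1}(b-b'),
\]
where $b'$ lists the answers for an unconditioned $X$ at the same questions. Along any sequence $(u,c)\in H_L$, this expression converges almost surely in the supremum norm to its null counterpart. The set $\{\|X\|_\infty<1\}$ is open, so
\begin{equation}\label{eq:liminf}
\liminf_{L\to\infty}\ \inf_{H_L}\psi_{u,c,L}(\omega,b)\ge\psi(\omega,b).
\end{equation}
Let $u$ be uniform on the sphere and let $c$ be an independent standard Gaussian variable. The probability of $H_L$ is then at least a positive constant times $L^{-3r}$.

\paragraph{Conclusion of the proof.}
Consider
\[
I_L=L^{3r+1}\,\E_{u,c}\Bigl[\mathbf 1\{|c|\le\sqrt L\}\;
P_{u,c,L}\bigl(\cG\cap\mathcal S\cap\{|W|\le\sqrt L\}\bigr)\Bigr].
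\]
For $|c|\le\sqrt L$, the alternative is supported in $\{|U|\ge L-\sqrt L\}$. By exactness and the Gaussian tail bound, $I_L\to0$. On the other hand, Lemma~\ref{lem:adapt} gives
\[
I_L\ge\int_{\mathcal S}\mathbf 1\{|W|\le\sqrt L\}\,L^{3r+1}\,
\E_{u,c}\bigl[\mathbf 1\{|c|\le\sqrt L\}\,\psi_{u,c,L}(\omega,b)\bigr]\,db\,P(d\omega).
\]
By \eqref{eq:liminf}, the integrand tends to infinity wherever $\psi>0$. Fatou's lemma forces $\psi=0$ almost everywhere on $\mathcal S$. So $\cG\cap\mathcal S$ has probability zero in the null experiment. By Fubini's theorem, $\mathcal S$ has probability zero for some $g\in\cG$. The forward law of the input is absolutely continuous, so the same holds under that law.

\section{Proof of Theorem~\ref{thm:bounded}}\label{app:bounded}
We make the comparison of Appendix~\ref{app:lower} uniform over the questions, which may be arbitrarily close to one another.

Put $N=nM$. Multiplying $M$ by an absolute constant only strengthens the conclusion and changes $c_*$, so we may assume that $N$ exceeds any given absolute constant. Set
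\[
L=J=N^2,\qquad \rho=N^{-6},\qquad \eta=N^{-32}.
\]
The quantities $hR^2$, $\lambda R^2$ and $|y|R$ do not change when the data are rescaled. We may therefore take $R=2L$. Inner products of complex vectors are bilinear below, and $|\cdot|$ is the Hermitian norm.

\subsection{The data laws}
Let $\gamma$ be the standard Gaussian density on $\R^n$. For a unit vector $u$, write $K_u\varphi(z)=\E\varphi(z+\delta u)$, with $\delta$ as in \eqref{eq:delta} and $c=0$. For entire $\varphi$, the same two-point formula defines a holomorphic function of complex $z$ with $|z|\le1$. We use the index $u=0$ for the null, with $K_0$ the identity. For $u$ zero or a unit vector, and multi-indices $|\alpha|\le J$, put
\[
p_{u,\alpha}(x)=\frac{\rho^{|\alpha|}}{\sqrt{\alpha!}}\,\partial^\alpha\bigl[K_u\gamma(x-\cdot)\bigr](0),\qquad
\gamma_u(x):=p_{u,0}(x)=\frac{\gamma(x-Lu)+\gamma(x+Lu)}2 .
\]
For $|z|\le1/L$, the points $z+\delta u$ are within $2/L$ of $\pm Lu$, and their weights have modulus at most $1$. Hence $|K_u\gamma(x-\cdot)(z)|\le C\gamma_u(x)e^{2|x|/L}$. By Cauchy's estimate on the polydisc of radius $1/(L\sqrt n)$, $|p_{u,\alpha}(x)|$ is at most $(\rho L\sqrt{nJ})^{|\alpha|}$ times this bound. Since $n\rho L\sqrt{nJ}\le1/2$,
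\begin{equation}\label{eq:dom}
\sum_{|\alpha|\le J}|p_{u,\alpha}(x)|\le C\gamma_u(x)\,e^{2|x|/L}.
\end{equation}

Let $\Omega_u$ be the union of the balls of radius $L/2$ about $Lu$ and $-Lu$. It lies in $\{|x|\le R\}$. With independent standard Gaussian $g_\alpha$, define
\[
\pi_{u,g}(dx)=\mathbf 1_{\Omega_u}(x)\Bigl(p_{u,0}(x)+\rho\sum_{|\alpha|\le J}g_\alpha\,p_{u,\alpha}(x)\Bigr)dx .
\]
The event $\cG=\{\max_\alpha|g_\alpha|\le N^2\}$ fails with probability at most $2(n+1)^Je^{-N^4/2}\le e^{-N^3}$. On $\cG$, \eqref{eq:dom} shows that the density lies between $\gamma_u/2$ and $3\gamma_u/2$ on $\Omega_u$. After normalization, $\pi_{u,g}$ is then an admissible data law, and $\pi_{0,g}$ has second moment at most $4n$.

Parametrize a call by $(\tau,v)=(\lambda,y)/(1+\lambda)$, and put
\[
e_{\tau,v}(z)=e^{\ip vz-\tau\ip zz/2},\qquad
k_{\tau,v}(x)=(1-\tau)^{-n/2}\exp\frac{\ip vx-\tau|x|^2/2-\ip vv/2}{1-\tau}.
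\]
A Gaussian integral gives
\begin{equation}\label{eq:conv}
\int k_{\tau,v}(x)\,\gamma(x-z)\,dx=e_{\tau,v}(z).
\end{equation}
Let $Z(\tau,v)=e^{\tau L^2|u|^2/2}\int k_{\tau,v}\,d\pi_{u,g}$. Then $D(\lambda I,y)=v+(1-\tau)\nabla_vZ/Z$. We take $(Z,\nabla_vZ)$ as the answer to the question $(\tau,v)$; it is affine in $g$. If $Z\le0$, we return $0$ to the sampler. Calls in range lie in $\frac12\cD$, where
\[
\cD=\{(\tau,v)\in\mathbb C\times\mathbb C^n:\ |\tau|\le M/L^2,\ |v|\le M/L\}.
\]

\subsection{Comparison of the answers}
Fix $m$ distinct real questions $(\tau_i,v_i)\in\frac12\cD$, and a proper subspace $\cV\subset\R^n$ containing all the $v_i$. The stacked answers have the form $\mathcal A_u(\mathbf e_0+\rho g)$, where $\mathbf e_0$ is the coordinate vector of $\alpha=0$.

\begin{lemma}\label{lem:compare}
The matrix $\mathcal A_0$ has full row rank. If $u$ is a unit vector whose projection onto $\cV$ has length at most $\eta$, then for every real vector $a$,
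\[
|(\mathcal A_u-\mathcal A_0)^\top a|\le N^{-10}\,|\mathcal A_0^\top a| .
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the functional that combines the values and $v$-gradients at the $m$ questions with coefficients $a$. Put
\[
f(z)=f_0(z)=\ell[e_{\tau,v}(z)],\qquad
f_u(z)=\ell\bigl[e_{\tau,v}(z)\,\E e^{\delta\ip uv}\bigr].
\]
We use the Fock norm
\[
\|\varphi\|^2=\sum_\alpha\frac{\rho^{2|\alpha|}}{\alpha!}|\partial^\alpha\varphi(0)|^2=\E|\varphi(\rho G_{\mathbb C})|^2,
\]
where $G_{\mathbb C}$ is a standard complex Gaussian vector. It is invariant under rotations. Let $\|\varphi\|_J$ be the norm of the part of degree at most $J$, and let $f^{(j)}$ be the homogeneous part of $f$ of degree $j$.

By \eqref{eq:moments}, $e^{\tau L^2/2}K_ue_{\tau,v}=e_{\tau,v}\,\E e^{\delta\ip uv}$ for unit $u$. Together with \eqref{eq:conv}, this gives
\begin{equation}\label{eq:coeff}
(\mathcal A_u^\top a)_\alpha=\frac{\rho^{|\alpha|}}{\sqrt{\alpha!}}\,\partial^\alpha f_u(0)-\ell[H_{u,\alpha}],\qquad
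H_{u,\alpha}(\tau,v)=e^{\tau L^2|u|^2/2}\int_{\Omega_u^c}k_{\tau,v}\,p_{u,\alpha}\,dx,
\end{equation}
both for unit $u$ and for $u=0$.

\emph{Step 1: three operators.}
Write $z=\xi+\zeta$ according to $\cV\oplus\cV^\perp$. Put $q=\ip zz$ and $p=\ip\zeta\zeta$. Since all $v_i$ lie in $\cV$,
\begin{equation}\label{eq:form}
f(z)=\phi_0(\xi,q)+\ip{\phi(\xi,q)}\zeta
\end{equation}
with $\phi_0$ and $\phi$ entire and $\phi$ taking values in the complexification of $\cV^\perp$. This representation is unique. On functions of this form, define three operators. The operator $\partial_q$ differentiates $\phi_0$ and $\phi$ in $q$. For $w\in\cV$, the operator $\sD_w$ differentiates them in the direction $w$ at fixed $q$. For $w'\in\cV^\perp$, the operator $\sT_{w'}$ returns $\ip\phi{w'}$. Differentiating under $\ell$ shows that multiplying $e_{\tau,v}$ by $\tau$, $\ip wv$ or $\ip{w'}v$ corresponds to applying $-2\partial_q$, $\sD_w$ or $\sT_{w'}$ to $f$. These operators commute, and a product of two $\sT$'s vanishes.

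We claim that on homogeneous polynomials of degree $j$ of the form \eqref{eq:form},
\begin{equation}\label{eq:ops}
\|\partial_q\|\le\rho^{-2},\qquad \|\sT_{w'}\|\le|w'|/\rho,\qquad \|\sD_w\|\le3|w|\sqrt j/\rho .
\end{equation}
By scaling, it suffices to take $\rho=1$. Expand in the functions $p^l$ and $\zeta_ip^l$, with coefficients depending on $\xi$. These functions are orthogonal, by degree and parity. With $d=\dim\cV^\perp\ge1$,
\[
\|p^l\|^2=\prod_{k=1}^l2k(2k+d-2),\qquad \|\zeta_ip^l\|^2=\prod_{k=1}^l2k(2k+d),
\]
because the Laplacian in $\zeta$ is the adjoint of multiplication by $p$. Comparing the two products gives the bound on $\sT_{w'}$. The operator $\partial_q$ replaces $p^l$ by $lp^{l-1}$, and $l^2\le2l(2l+d-2)$, so it is a contraction. Finally, $\sD_w=\partial_w-2\ip w\xi\partial_q$, where $\partial_w$ is the ordinary derivative. In degree $j$, the operator $\partial_w$ has norm at most $|w|\sqrt j$, and multiplication by $\ip wz$ has norm at most $|w|\sqrt{j+1}$. Since $\partial_q$ lowers the degree by two, \eqref{eq:ops} follows.

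\emph{Step 2: interpolation.}
We claim that for every $H$ holomorphic near $\cD$,
\begin{equation}\label{eq:interp}
|\ell[H]|\le\Gamma\,\|f\|_J\,\sup_{\cD}|H|,\qquad \Gamma=N^{36m}.
\end{equation}
List each question twice, as $o_0,\dots,o_{2m-1}$. Let $\int_{[o_0,\dots,o_j]}$ denote integration over convex combinations of the listed points, with Lebesgue measure of total mass $1/j!$ on the weights. The Kergin interpolation formula \citep{kergin,mm} states that
\begin{align*}
P(o)&:=\sum_{j<2m}\int_{[o_0,\dots,o_j]}H^{(j)}[o-o_0,\dots,o-o_{j-1}]\quad\text{satisfies}\\
H(o)-P(o)&=\int_{[o_0,\dots,o_{2m-1},o]}H^{(2m)}[o-o_0,\dots,o-o_{2m-1}],
\end{align*}
where $H^{(j)}$ is the $j$-th derivative. The remainder vanishes to second order at each question, so $\ell[H]=\ell[P]$.

For $o\in\cD$, the directions $o-o_i$ lie in $\frac32\cD$. Cauchy's estimate in $j$ variables, each of radius $1/(3j)$, bounds the $j$-th integrand in $P$ by $(3j)^j\sup_\cD|H|$. Hence $\sup_\cD|P|\le9^{2m}\sup_\cD|H|$.

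Use orthonormal coordinates adapted to $\cV$. The polynomial $P$ has at most $(n+2)^{2m}$ monomials. Since $\cD$ contains the polydisc of radius $L^{-2}$, each coefficient is at most $L^{4m}\sup_\cD|P|$. By Step 1, the value of $\ell$ on a monomial is obtained by applying fewer than $2m$ of our operators to $f$ and evaluating at $0$. Only one part $f^{(j)}$, with $j\le4m\le J$, contributes. By \eqref{eq:ops}, the value is at most $(2\rho^{-2})^{2m}\|f\|_J$. Multiplying these bounds proves \eqref{eq:interp}.

In particular, $\|f\|_J>0$ when $a\ne0$, because the questions are distinct and so $\ell$ does not vanish on all polynomials.

Apply \eqref{eq:interp} to $H(\tau,v)=e_{\tau,v}(z)$. This gives $|f(z)|\le\Gamma\|f\|_J\,e^{1+2|z|^2}$ for all complex $z$. Therefore
\[
\sum_j16^j\|f^{(j)}\|^2=\E|f(4\rho G_{\mathbb C})|^2\le C\,\Gamma^2\|f\|_J^2 .
\]
Since $\log\Gamma\le36N\log N$ and $J=N^2$, we conclude that
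\begin{equation}\label{eq:tail}
\|f^{(j)}\|\le2^{-j}\|f\|_J\qquad\text{for }j>J .
\end{equation}

\emph{Step 3: the effect of $K_u$.}
Write $u=w+w'$ with $w\in\cV$ and $w'\in\cV^\perp$, so that $|w|\le\eta$. Put $\mathsf m_k=\E\delta^k$. By \eqref{eq:moments},
\[
\mathsf m_0=1,\qquad \mathsf m_1=0,\qquad \mathsf m_{k+2}=L^2\mathsf m_k-2\ip uz\,\mathsf m_{k+1}.
\]
So $\mathsf m_k$ is a polynomial in $\ip uz$ of degree at most $k$. Expanding the exponential in $f_u$ and using Step 1 gives
\[
f_u-f=\sum_{j\ge2}\ \sum_{k=2}^j\frac{\mathsf m_k}{k!}\bigl(\sD_w^k+k\,\sT_{w'}\sD_w^{k-1}\bigr)f^{(j)} .
\]
On polynomials of degree below $j$, multiplication by $\ip uz$ has norm at most $\rho\sqrt j$. By the recursion, multiplication by $\mathsf m_k$ on polynomials of degree at most $j-k$ has norm at most $(L+2\rho\sqrt j)^k\le(2L\sqrt j)^k$.

Put $\beta=6\eta L/\rho=6N^{-24}$. By \eqref{eq:ops}, the inner sum has norm at most
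\[
\sum_{k\ge2}\Bigl(\frac{(\beta j)^k}{k!}+\frac{2L\sqrt j}\rho\,\frac{(\beta j)^{k-1}}{(k-1)!}\Bigr)\|f^{(j)}\|
\le\frac{3L}\rho\,\beta j^{3/2}e^{\beta j}\,\|f^{(j)}\| .
\]
We have $\beta J\le1$. Summing over $j$ and using \eqref{eq:tail} gives
\begin{equation}\label{eq:main}
\|f_u-f\|\le C\,\frac L\rho\,\beta J^{5/2}\,\|f\|_J\le CN^{-11}\|f\|_J .
\end{equation}

\emph{Step 4: truncation.}
On $\cD$ we have
\[
|e^{\tau L^2|u|^2/2}\,k_{\tau,v}(x)|\le Ce^M\exp\bigl(2M|x|/L+M|x|^2/L^2\bigr).
\]
Under $\gamma_u$, write $x=G\pm Lu$ with $G$ standard Gaussian. If $x\notin\Omega_u$, then $|G|\ge L/2$ and $|x|\le3|G|$. In that case $(2M+2)|x|/L+M|x|^2/L^2\le|G|^2/8$. So \eqref{eq:dom} gives, also for $u=0$,
\[
\sum_\alpha\sup_\cD|H_{u,\alpha}|\le Ce^M\,\E\bigl[e^{|G|^2/8};\,|G|\ge L/2\bigr]\le Ce^M2^{n/2}e^{-L^2/32}.
\]
Since $L^2=N^4$, \eqref{eq:interp} yields $\sum_\alpha|\ell[H_{u,\alpha}]|\le N^{-11}\|f\|_J$.

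Now \eqref{eq:coeff} gives $|\mathcal A_0^\top a|\ge\|f\|_J/2$, which proves the rank assertion. Together with \eqref{eq:main}, it also gives $|(\mathcal A_u-\mathcal A_0)^\top a|\le CN^{-11}\|f\|_J$. The lemma follows for large $N$.
\end{proof}

Let $k=m(n+1)\le N^2$ be the number of scalar answers. Standardize them affinely so that their null law, for these fixed questions, is $\cN(0,I_k)$. Under an alternative $u$ as in Lemma~\ref{lem:compare}, the standardized vector has mean of length at most $N^{-10}/\rho=N^{-4}$. The eigenvalues of its covariance lie between $(1-N^{-10})^2$ and $(1+N^{-10})^2$. At a standardized value $b$ with $|b|^2\le10k$, the ratio of the alternative density to the null density is therefore at least
\begin{equation}\label{eq:ratio}
(1+N^{-10})^{-k}\exp\Bigl(\frac{|b|^2}2-\frac{(|b|+N^{-4})^2}{2(1-N^{-10})^2}\Bigr)\ge\frac12 .
\end{equation}

\subsection{An event that is sampled too often}
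Let $W$ be the output minus the input, and let $\mathcal B_u=\{|\ip uW|\le\eta|W|\}$.

Fix a unit vector $u$ and $g\in\cG$. Under the true conditional law, for any input, $W=hx+\sqrt hG$ with $|\ip ux|\ge L/2$ and $|x|\le3L/2$. So $\mathcal B_u$ implies $|\ip uG|+\eta|G|\ge\sqrt hL/3$. Since $\E\exp((|\ip uG|+\eta|G|)^2/8)\le2$, we get $P(\mathcal B_u)\le2e^{-hR^2/288}$. The Cauchy--Schwarz inequality gives $Q(\mathcal B_u)^2\le(1+\chi^2(Q\|P))P(\mathcal B_u)$. Under either hypothesis of the theorem, it follows that for almost every input
\begin{equation}\label{eq:rare}
Q(\mathcal B_u)\le2e^{-hR^2/1200}.
\end{equation}

Suppose that the conclusion of the theorem fails. Let $\mathcal S$ be the event that the sampler stops after at most $m$ calls, all in range. Then $\mathcal S$ has probability above $1/2$ on every admissible law.

Draw the input from $\cN(0,\lambda_tI)$ instead, and include it in the seed. For $\pi_{0,g}$ with $g\in\cG$, this changes the law of the input by at most $\sqrt{\lambda_tn}\le N^{-1}$ in total variation. Stop the sampler before it makes a call out of range or an $(m+1)$-th call. As in Appendix~\ref{app:lower}, pad to exactly $m$ distinct questions, all in range.

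In the null experiment with Gaussian $g$, the event $\mathcal S$ has probability at least $0.49$. By Lemma~\ref{lem:adapt} and Markov's inequality, the standardized answers satisfy $|b|^2\le10k$ with probability at least $0.9$. Call a transcript, consisting of the seed and the answers, \emph{good} if both events hold. Good transcripts have null probability at least $1/3$.

For a good transcript, let $\cV$ be the span of $v_1,\dots,v_m$ and $W$. Its dimension is at most $m+1\le n-1$. A uniform unit vector $u=G/|G|$ has projection onto $\cV$ of length at most $\eta$ with probability at least $N^{-33(m+1)}\ge N^{-66m}$. Indeed, it suffices that each coordinate of $G$ in $\cV$ be at most $\eta/\sqrt n$ in absolute value, and that one coordinate in $\cV^\perp$ be at least $1$.

For every such $u$, the transcript belongs to $\mathcal B_u$. By Lemma~\ref{lem:adapt} and \eqref{eq:ratio}, its density in the experiment $u$ is at least half its null density. Fubini's theorem now gives
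\[
\E_u\,P_u(\mathcal S\cap\mathcal B_u)\ge\tfrac16N^{-66m},
\]
where $P_u$ is the probability over $g$ and the seed in the experiment $u$.

By \eqref{eq:rare}, the left side is at most $2e^{-hR^2/1200}+e^{-N^3}$. If $c_*$ is small enough, the bound on $m$ makes this at most $3N^{-67m}$. For large $N$ this is a contradiction, and Theorem~\ref{thm:bounded} follows.
\end{document}
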